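# On the Last-Iterate Privacy of Gradient Clipping

Claude

*Autonomous unpublished manuscript*

## Abstract

Per-example clipping is a standard part of differentially private SGD. The theory of privacy amplification by iteration does not cover it, because a clipped gradient step need not be a contraction. We determine how much amplification survives for smooth, strongly convex losses on a bounded domain. Let $\sigma$ be the noise level, and let $\kappa$ be the condition number times the ratio of the gradient bound to the clipping norm. We prove that, as $\sigma\to0$, the last iterate of noisy clipped gradient descent on $n$ records is $(\varepsilon,\delta)$-private with $\varepsilon=\sigma^{-O(\kappa)}\,\mathrm{polylog}(1/\delta)/n$, whenever this is at most one. The bound is uniform in the dimension and in the number of steps, and the argument also covers minibatches. The exponent is optimal up to a constant factor: there are datasets of size $\sigma^{-\Omega(\kappa)}$ on which the last iterate reveals one record almost perfectly. The upper bound rests on a composition theorem for Markov chains that retain few bits of their past.

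## 1. Introduction

Gradient clipping is the device that lets DP-SGD (Abadi et al., 2016) train on arbitrary losses. Each per-example gradient is rescaled into a ball, so that one record has a bounded effect on one step. Composition then gives a privacy loss that grows with the number of steps.

Without clipping, much more is known when only the last iterate is released. For smooth, strongly convex losses, the privacy loss is $O(1/(n\sigma))$ for every dimension and every horizon (Chourasia et al., 2021; Ye & Shokri, 2022; Altschuler & Talwar, 2022; Bok et al., 2024). These results do not apply to clipped gradients, which in general are not gradients of a convex loss. Altschuler & Talwar (2022) list the clipped case as an open problem, and Chien & Li (2024) raise it again for convex and strongly convex losses. To our knowledge, no existing bound for this case is uniform in time and dimension, vanishes with $n$, and is polynomial in $1/\sigma$. This paper proves such a bound for strongly convex losses and finds the order of its degree.

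We first measure how much clipped DP-SGD can remember. The nonlinearity of clipping is a single scalar per example, its normalizing factor. We use this to show that, after a short run, the iterate holds only $O(\kappa\log(1/\sigma))$ bits about its starting point, in any dimension (Theorem 1).

These bits may persist for an exponentially long time, so small memory does not give fast mixing. We show that it still gives privacy. For a time-homogeneous Markov chain with memory $H$, the privacy loss of $T$ steps exceeds that of one step by a factor $e^{O(H)}\mathrm{polylog}(T/\delta)$ (Theorem 2). This yields our main result, a privacy loss of $\sigma^{-O(\kappa)}/n$ at every horizon (Theorem 3 and Corollary 1).

Finally, we show that clipping can use this much memory. We construct strongly convex losses whose clipped gradients run a counter with $\Omega(\kappa)$ digits, and the counter accumulates the influence of one record (Theorem 4). Clipping therefore changes the worst-case sample size needed for privacy at all horizons from order $1/\sigma$ to $\sigma^{-\Theta(\kappa)}$.

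## 2. Preliminary and Notation

Vector norms are Euclidean and logarithms are natural. In the statements and proofs, $c$ and $O(\cdot)$ stand for absolute constants, and $c$ may differ between statements. A Markov kernel $P$ on a Borel subset of $\mathbb R^d$ acts on functions by $Pf$ and on measures by $\pi P$. The mass of a nonnegative measure $\pi$ is $|\pi|$.

**Losses.** Let $K\subset\mathbb R^d$ be compact and convex, with diameter $D>0$ and projection $\Pi_K$. Each of the $n$ records defines a loss $\ell_i:\mathbb R^d\to\mathbb R$ that is $\mu$-strongly convex and $\beta$-smooth, with $\|\nabla\ell_i\|\le G$ on $K$. Two datasets are adjacent if they differ in one record.

**Clipped DP-SGD.** For a clipping norm $C\le G$, let $\mathrm{clip}(g)=Cg/\max\{C,\|g\|\}$. From a fixed $W_0\in K$, the algorithm iterates
$$
W_{t+1}=\Pi_K\big(W_t-\eta v_t(W_t)-\eta\sigma\xi_t\big),\qquad v_t(w)=\frac1b\sum_{i\in\mathcal I_t}\mathrm{clip}(\nabla\ell_i(w)).
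$$
The $\xi_t$ are standard Gaussian vectors and the $\mathcal I_t$ are uniform $b$-subsets of the records, all independent. The full-batch case is $b=n$. Throughout, we set
$$
a=\eta\beta\le\frac1{16},\qquad \kappa=\frac\beta\mu\cdot\frac GC,\qquad \Lambda=3+\frac{\beta D^2}{\eta\sigma^2},
$$
$$
\tau_1=\Big\lceil\frac{4\kappa\log\Lambda}{a}\Big\rceil,\qquad \tau_2=\Big\lceil\frac1a\Big\rceil,\qquad \tau=\tau_1+\tau_2 .
$$

**Privacy.** Two laws $\pi,\pi'$ are $(\varepsilon,\delta)$-indistinguishable if $\pi(A)\le e^\varepsilon\pi'(A)+\delta$ and $\pi'(A)\le e^\varepsilon\pi(A)+\delta$ for all events $A$. An output is $(\varepsilon,\delta)$-DP if its laws on any two adjacent datasets are $(\varepsilon,\delta)$-indistinguishable.

## 3. The Finite Memory of Clipped DP-SGD

In this section, we define the memory of a Markov kernel and bound it for $\tau$ steps of the algorithm on a fixed dataset.

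### 3.1. One Direction per Example

**Definition 1 (Memory).** A kernel $P$ has *memory at most $H$* if there is a probability measure $\nu$ such that $\mathrm{KL}(P(w,\cdot)\,\|\,\nu)\le H$ for all $w$.

The memory bounds the mutual information between the input and the output of $P$. For example, a chain with $N$ states has memory at most $\log N$.

The following proposition shows that a clipped step becomes contractive after a correction along one direction. That direction depends on only one of the two points being compared.

**Proposition 1.** *Let $\ell$ be one of the losses and $w,\tilde w\in K$. Put $e=w-\tilde w$, $u=\mathrm{clip}(\nabla\ell(\tilde w))/C$ and $p=\mathrm{clip}(\nabla\ell(w))-\mathrm{clip}(\nabla\ell(\tilde w))$. Then*
$$
\big\|e-\eta p-a\langle u,e\rangle u\big\|^2\le\Big(1-\frac a{2\kappa}\Big)\|e\|^2-\frac a2\langle u,e\rangle^2 .
$$

*Proof.* Let $\Delta=\nabla\ell(w)-\nabla\ell(\tilde w)$ and $S=\langle e,\Delta\rangle$. Strong convexity and co-coercivity give $S\ge\mu\|e\|^2$ and $S\ge\|\Delta\|^2/\beta$. Let $N=\max\{C,\|\nabla\ell(w)\|\}$, define $\tilde N$ likewise at $\tilde w$, and put $\lambda=C/N\in[C/G,1]$. Then
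$$
p=\lambda\big(\Delta+(\tilde N-N)u\big),\qquad |\tilde N-N|\le\|\Delta\|,\qquad\|u\|\le1 .
$$
Hence $\|p\|^2\le4\beta\lambda S$, and
$$
\langle e,p\rangle\ge\lambda\Big(S-\frac{\|\Delta\|^2}{2\beta}-\frac\beta2\langle u,e\rangle^2\Big)\ge\frac{\lambda S}2-\frac\beta2\langle u,e\rangle^2 .
$$
Expanding the square, the left side of the claim is at most
$$
\|e\|^2-(1-8a)\eta\lambda S-a(1-2a)\langle u,e\rangle^2 .
$$
We conclude using $a\le1/16$ and $\eta\lambda S\ge a\|e\|^2/\kappa$. ∎

### 3.2. Bound the Memory by Tracking

**Theorem 1.** *For every dataset, dimension and batch size, the $\tau$-step kernel of clipped DP-SGD has memory at most $13\kappa\log\Lambda$.*

To prove Theorem 1, we build a tracker that does not know $W_0$. It sees the batches and the noise, and it receives one noisy scalar per example, as in Algorithm 1. The tracker is used only in the analysis.

> **Algorithm 1: Tracking.** Fix $\tilde W_0\in K$ and let $r_t^2=D^2(1-\frac a{4\kappa})^t$. For $t=0,\dots,\tau_1-1$:
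>
> 1. For $i\in\mathcal I_t$, compute $u_{t,i}=\mathrm{clip}(\nabla\ell_i(\tilde W_t))/C$.
> 2. Receive $Y_{t,i}=\langle u_{t,i},W_t-\tilde W_t\rangle+\zeta_{t,i}$, with independent $\zeta_{t,i}\sim\mathcal N\big(0,\frac{br_t^2}{4\kappa a}\big)$.
> 3. Set $\tilde W_{t+1}=\Pi_K\big(\tilde W_t-\eta v_t(\tilde W_t)-\eta\sigma\xi_t+\frac ab\sum_iY_{t,i}u_{t,i}\big)$.

By Proposition 1, the mean squared tracking error is at most $r_t^2$, and each halving of $r_t$ costs $O(\kappa)$ nats. Once the error is small, the Gaussian noise hides what remains. The details are in Appendix A.

**Summary.** Over blocks of $\tau$ steps, clipped DP-SGD retains no more information than a chain with $\Lambda^{O(\kappa)}$ states could. We next ask how much such a chain can learn about a record that perturbs every one of its steps.

## 4. Privacy of a Chain with Finite Memory

### 4.1. Composition for General Chains

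**Theorem 2.** *Let $T\ge1$ and $0<\delta\le1/2$. Suppose that $P$ has memory at most $H$, and that $P(w,\cdot)$ and $P'(w,\cdot)$ are $(\varepsilon_0,\delta/T)$-indistinguishable for every $w$. If*
$$
\varepsilon:=c\,e^{14H}\log^4(2T/\delta)\,\varepsilon_0\le1,
$$
*then $P^T(w,\cdot)$ and $P'^T(w,\cdot)$ are $(\varepsilon,8\delta)$-indistinguishable for every $w$.*

The theorem assumes no mixing, reversibility or aperiodicity. It follows from an infinitesimal statement, which is proved in Appendix B.

**Proposition 2.** *Suppose that, for an integer $B\ge1$ and a probability measure $\nu$,*
$$
P(w,A)\le\tfrac34+B\nu(A)\qquad\text{for all }w,A.\tag{1}
$$
*Let $E$ be a signed kernel with $E\mathbf 1=0$ and $|E|\le P$. Then for every measurable $f$ with values in $[0,1]$, every $T\ge1$ and every $0<\delta\le1/2$,*
$$
\Big|\frac{d}{ds}\Big|_{s=0}(P+sE)^Tf(w)\Big|\le O\big(B^7\log^4(2T/\delta)\big)\,\big(P^Tf(w)+\delta\big).
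$$

*Proof of Theorem 2.* Taking $c$ large, we may assume $0<\varepsilon_0\le1/8$. Put $\alpha=e^{\varepsilon_0}-1\le2\varepsilon_0$.

We first replace $P'$ by a kernel that is multiplicatively close to $P$. Let $1+x$ be a jointly measurable density of the absolutely continuous part of $P'(w,\cdot)$ with respect to $P(w,\cdot)$. Let $\bar x$ be $x$ truncated to $[-\alpha,\alpha]$. Indistinguishability gives $\|P'-(1+\bar x)P\|_1\le2\delta/T$ at each $w$. So the mean $m(w)$ of $\bar x$ under $P(w,\cdot)$ satisfies $|m|\le\min\{\alpha,2\delta/T\}$.

Put $E=(\bar x-m)P$ and $P_s=P+sE$ for $s\in[0,1]$. Then $E\mathbf 1=0$ and $|E|\le2\alpha P\le4\alpha P_s$. Moreover, $P_1$ is within $2\delta/T$ of $P'$ in total variation, so $P_1^T$ is within $2\delta$ of $P'^T$.

Next we check (1). By data processing, $P(w,A)\log(1/\nu(A))\le H+\log2$. Thus $P(w,A)>1/2$ implies $\nu(A)\ge e^{-2H}/4$, and in all cases $P(w,A)\le\frac12+2e^{2H}\nu(A)$. Since $P_s\le\frac32P$, every $P_s$ satisfies (1) with $B=\lceil3e^{2H}\rceil$.

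Apply Proposition 2 to $P_s$ and $E/(4\alpha)$. It shows that $s\mapsto\log(P_s^T(w,A)+\delta)$ is $\varepsilon$-Lipschitz. Hence $P^T$ and $P_1^T$ are $(\varepsilon,2\delta)$-indistinguishable. Passing to $P'^T$ adds at most $2e^\varepsilon\delta\le6\delta$. ∎

### 4.2. Privacy for Clipped DP-SGD

Our main theorem bounds the privacy loss of any number of steps by that of $\tau$ steps.

**Theorem 3.** *Let $0<\delta\le1/2$ and $\delta_0=\delta^2e^{-5\Lambda}$. Suppose that $W_t$ is $(\varepsilon_0,\delta_0)$-DP for every $t\le\tau$ and every starting point. If*
$$
\varepsilon:=\Lambda^{c\kappa}\log^4(1/\delta)\,\varepsilon_0\le1,
$$
*then $W_T$ is $(\varepsilon,12\delta)$-DP for every $T$.*

*Proof.* Let $P,P'$ be the $\tau$-step kernels of two adjacent datasets. Put $m_0=\lceil2e^{4\Lambda}\log(1/\delta)\rceil\le e^{5\Lambda}/\delta$.

First let $T=m\tau+r\le m_0\tau$, with $0\le r<\tau$. We have $\delta_0\le\delta/m_0$ and $\log(2m_0/\delta)=O(\Lambda\log(1/\delta))$. For $c$ large, Theorems 1 and 2 show that $W_{m\tau}$ is $(\varepsilon/2,8\delta)$-DP. Composing with the last $r$ steps gives $(\varepsilon,9\delta)$-DP.

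Now let $T>m_0\tau$. By Lemma 1 in Appendix A, any two rows of $P$ have KL divergence at most $4\Lambda$. By the Bretagnolle–Huber inequality, their total variation distance is at most $1-e^{-4\Lambda}/2$. So any two rows of $P^{m_0}$ are within $\delta$. The law of $W_T$ is a mixture of these rows, and is therefore within $\delta$ of the law of $W_{m_0\tau}$. The same holds for $P'$. This adds at most $(1+e^\varepsilon)\delta\le4\delta$ to the guarantee for $W_{m_0\tau}$. ∎

**Corollary 1.** *With full batches, for every $d$, $T$ and $0<\delta\le1/2$, the last iterate is $(\varepsilon,\delta)$-DP with*
$$
\varepsilon=\Big(3+\frac{\beta D^2}{\eta\sigma^2}\Big)^{c\kappa}\;\frac{C\,\log^5(1/\delta)}{n\sigma\sqrt{\eta\beta}},
$$
*provided that this quantity is at most one.*

*Proof.* Put $\omega=2C\sqrt\tau/(n\sigma)$, which is at most one under the hypothesis. By Gaussian composition (Bun & Steinke, 2016), the first $\tau$ iterates are $(\varepsilon_0,\delta_0)$-DP with $\varepsilon_0=\omega^2/2+\omega\sqrt{2\log(1/\delta_0)}$. Apply Theorem 3 with $\delta/12$ in place of $\delta$, using $\tau=O(\kappa\log\Lambda/a)$. ∎

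For minibatches, any accountant for $\tau$ steps can supply $\varepsilon_0$. For example, suppose that $b\sigma\ge4C\sqrt{\log(\tau/\delta_0)}$. Amplification by subsampling (Balle et al., 2018) and basic composition then give $\varepsilon_0=O\big(\tau C\sqrt{\log(\tau/\delta_0)}/(n\sigma)\big)$.

**Summary.** With the other parameters fixed, $\sigma^{-O(\kappa)}$ records suffice for privacy at all horizons. It remains to decide whether the exponent must grow with $\kappa$.

## 5. Exploit the Nonlinearity of Clipping

**Theorem 4.** *There is an absolute constant $\beta\ge1$ for which the following holds. Fix $k\ge4$ and $\eta\le1/(16\beta)$, and put*
$$
N=2k+3,\qquad K=[-2,2]^N\times\{0\},\qquad \mu=\frac1{200N},\qquad C=1,\qquad G=4 .
$$
*For all sufficiently small $\sigma$ and all $\sigma^{-1}\le n\le\sigma^{-k/4}$, there are adjacent datasets and a starting point such that the two laws of the full-batch iterate $W_{n^2}$ have total variation distance at least $0.99$.*

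Here $\kappa=800\beta N=\Theta(k)$. To prove the theorem, we first show that clipped gradients can realize any local vector field, and then choose a field that counts.

### 5.1. Realize a Vector Field by Clipping

Call $F:[-2,2]^N\to\mathbb R^N$ *local* if it has the following two properties.

- Each $F_l$ is 1-Lipschitz, is bounded by 1, and depends only on a set $I_l\ni l$ of at most four coordinates.
- Each coordinate belongs to at most four of the sets $I_l$.

**Proposition 3.** *Take the parameters of Theorem 4, a local field $F$, and $n\ge4N$. There are two adjacent datasets, indexed by $\pm$, whose average clipped gradients at $(x,0)\in K$ have first $N$ coordinates equal to $-\mu F(x)\mp e_1/(2n)$.*

The proof is in Appendix C. It gives each gradient a component along the extra coordinate. This component sets the normalizing factor and is then removed by $\Pi_K$. Ni et al. (2024) obtain nonlinear maps from layer normalization by the same sequence of lifting, spherical projection and linear projection.

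### 5.2. Store the Evidence in a Counter

*Proof of Theorem 4.* All limits are as $\sigma\to0$ with $k$ and $\eta$ fixed. Write $x=(z,q_0,\dots,q_k)\in\mathbb R\times\mathbb C^{k+1}$ and $\hat q=q/|q|$. Put $R=\lceil\sigma^{-1/2}\rceil$ and $T=n^2\le R^k$. The coordinate $z$ senses the differing record and turns the dial $q_0$. Each later dial turns $R$ times more slowly than the one before it.

**The field.** For $h\in(0,1]$, $|z|\le1$ and $\frac12\le|q_j|\le2$, define
$$
V_z=-z,\qquad V_0=\frac{e^{ihz}\big(q_0+h(\hat q_0-q_0)\big)-q_0}{h},\qquad V_j=\rho_j-q_j\quad(1\le j\le k).
$$
Here $\rho_j$ is the $R$-th root of $\hat q_{j-1}$ within $1/(4R)$ of $q_j$, and $V_j$ is defined only where such a root exists. The root is unique, because distinct roots are at least $4/R$ apart.

These functions are bounded and Lipschitz with an absolute constant $c_1\ge1$, uniformly in $h$ and $R$. This is clear for $V_z$ and $V_0$. For $V_j$, take two arguments at distance $\Delta$. If $\Delta\ge1/R$, the values differ by at most $1/(2R)\le\Delta$. Otherwise, the angle between the two roots is less than $\pi/R$. It therefore equals $1/R$ times the angle between the two values of $\hat q_{j-1}$, and the latter angle is $O(\Delta)$.

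Extend each real component of $V/c_1$, in its own variables, by McShane's formula and truncation. This gives a local field $F$. Take $h=\eta\mu/c_1$ and the datasets of Proposition 3. While the projection onto the cube is inactive and $V$ is defined, the iterates obey
$$
x_{t+1}=x_t+hV(x_t)\pm\frac{\eta}{2n}e_1-\eta\sigma\xi_t ,
$$
where $\xi_t$ now denotes the first $N$ noise coordinates. Start at $z=0$ and $q_0=\dots=q_k=1$.

**The dials stay locked.** Condition on the event that the noise components for $z$ and for each dial have modulus at most $\sigma^{-1/4}$ at all times $t<T$. This event has probability $1-o(1)$. Under the conditioning, these components remain independent and symmetric, and each complex component remains rotation invariant.

We claim that the errors $|z|$, $\big||q_0|-1\big|$ and $|q_j-\rho_j|$ never exceed $1/(4R)$. The noise and the differing record move $z$ or a dial by at most $2\eta\sigma^{3/4}=o(h/R)$ per step. If the claim holds at time $t$, each dial moves by $O(h/R)$, so each root $\rho_j$ moves by $O(h/R^2)$. An error $y$ is thus replaced by at most $(1-h)y+o(h/R)$. The claim follows by induction, and the projection onto the cube is never active.

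**Reading the counter.** Let $\phi_j$ be the total signed angle through which $q_j$ has turned. Each step changes the angles by $o(1)$, so induction gives $\rho_j=e^{i\phi_{j-1}/R}$ and $|R\phi_j-\phi_{j-1}|\le1/2$. Since $|\phi_0|\le T\le R^k$, we have $|\phi_k|<\pi$. So $\phi_k$ is the principal argument of $q_k$, and $\phi_{j-1}$ is the unique argument of $q_{j-1}$ within $1/2$ of $R\phi_j$. The last iterate therefore determines $\phi_0$, by the same rule for both datasets.

**The test.** In one step, $\phi_0$ increases by $hz_t$ plus an angle caused by the noise. By rotation invariance, that angle is conditionally symmetric about zero. Meanwhile, $z$ changes by $-hz_t\pm\eta/(2n)$ plus symmetric noise. Hence
$$
\phi_0(T)+z_T=\pm\frac{\eta n}2+M_T,
$$
where $M$ is a martingale with increments $O(\eta\sigma^{3/4})$. Its variance is $O(\eta^2n^2\sigma^{3/2})$. By Chebyshev's inequality, the sign of $\phi_0(T)+z_T$ identifies the dataset with probability $1-o(1)$. ∎

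To compare the two bounds, fix $\mu,\beta,C,G,D,\eta$ and $0<\delta\le1/2$. Let $n^*(\sigma)$ be the least size from which on the full-batch last iterate is $(1,\delta)$-DP for all dimensions, domains, losses, starting points and horizons. Corollary 1 and Theorem 4 give the following.

**Corollary 2.** *For all values of the parameters, $\limsup_{\sigma\to0}\frac{\log n^*(\sigma)}{\log(1/\sigma)}=O(\kappa)$. For the parameters of Theorem 4, where $\kappa$ is arbitrarily large and $G/C=4$, the corresponding limit inferior is $\Omega(\kappa)$.*

## 6. Related Work

Privacy amplification by iteration is due to Feldman et al. (2018). Its time-uniform versions extend to clipping when the clipped gradients come from another convex loss, as for generalized linear models (Song et al., 2021). For general losses, Asoodeh & Diaz (2023) prove convergence of the privacy loss through contraction coefficients of the projected Gaussian kernel. These coefficients approach one exponentially fast as the noise decreases. Chien & Li (2024) treat noncontractive updates with Hölder gradients, and Şimşekli et al. (2024) use Markov chain methods to get time-uniform $(0,\delta)$ guarantees without clipping. On the negative side, Annamalai (2024) stores a running test statistic in the digits of the iterate, using a nonconvex loss on an unbounded domain. Our counter stores such a statistic with strongly convex losses on a bounded domain.

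Several of our tools have older relatives. Algorithm 1 combines nudging from data assimilation (Azouani et al., 2014) with feedback coding over a Gaussian channel (Schalkwijk & Kailath, 1966). For limiting distributions of finite chains, sensitivity bounds in terms of the number of states go back to Hellman & Cover (1970) and O'Cinneide (1993). Theorem 2 treats a prescribed time and a general state space. In its proof, the splitting step follows the zero–two law of Ornstein & Sucheston (1970), and the resolvent estimate is of the Kreiss–Ritt type studied by El-Fallah & Ransford (2002). The convex potential is related to the weight lemma of Braverman et al. (2014).

## 7. Conclusion

We proved that privacy amplification by iteration survives clipping for smooth, strongly convex losses on a bounded domain, uniformly in time and dimension. The price is a polynomial in $1/\sigma$ whose worst-case degree is $\Theta(\kappa)$. Both bounds come from one quantity, the number of bits that the normalizing factors allow the iterate to keep.

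**Limitation and Future Work.** The constants in the two exponents are far apart, so the upper bound is not a practical accountant. The lower bound has $G/C=4$, and we do not know whether the factor $G/C$ is needed in the exponent. It also uses designed losses and a domain of codimension one. Finally, Theorem 2 needs a time-homogeneous chain, so learning-rate schedules are not covered.

## A. Proof of Theorem 1

### A.1. Required Lemma for the Proof

Let $P_*$ be the $\tau_2$-step kernel. The next lemma is a standard shift argument (Feldman et al., 2018; Bok et al., 2024).

**Lemma 1.** *For all $w,w'\in K$, $\ \mathrm{KL}(P_*(w,\cdot)\,\|\,P_*(w',\cdot))\le4\beta\|w-w'\|^2/(\eta\sigma^2)$.*

*Proof.* Clipping is the projection onto a ball, so each $v_t$ is $\beta$-Lipschitz. Let $W_0=w$, $U_0=w'$ and
$$
U_{t+1}=\Pi_K\Big(W_t+\big(1-\tfrac1{\tau_2-t}\big)(U_t-W_t)-\eta v_t(W_t)-\eta\sigma\xi_t\Big).
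$$
Then $\|U_t-W_t\|\le(1-t/\tau_2)\|w-w'\|$, so $U_{\tau_2}=W_{\tau_2}$.

The argument of $\Pi_K$ differs from $U_t-\eta v_t(U_t)-\eta\sigma\xi_t$ by a vector that is determined before $\xi_t$ is drawn. Its norm is at most $(1/\tau_2+a)\|w-w'\|\le2a\|w-w'\|$. Thus $U$ is the algorithm started at $w'$ with shifted Gaussian noise. The chain rule bounds the divergence by $\tau_2(2a\|w-w'\|)^2/(2\eta^2\sigma^2)$, and $\tau_2\le2/a$. ∎

### A.2. Proof of Theorem 1

Fix $W_0=w$ and run Algorithm 1. Put $e_t=W_t-\tilde W_t$, $\alpha=a/(4\kappa)$, and
$$
y_t=\frac{\mathbb E\|e_t\|^2}{r_t^2},\qquad z_t=\frac{a}{2r_t^2}\,\mathbb E\Big[\frac1b\sum_{i\in\mathcal I_t}\langle u_{t,i},e_t\rangle^2\Big].
$$
The message noise adds the vector $\frac ab\sum_i\zeta_{t,i}u_{t,i}$ to the tracker's update. This vector is conditionally centered and has mean square at most $\alpha r_t^2$. Using the nonexpansiveness of $\Pi_K$, the convexity of the squared norm, and Proposition 1, we get
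$$
(1-\alpha)y_{t+1}\le(1-2\alpha)y_t+\alpha-z_t .
$$
Since $y_0\le1$, induction gives $y_t\le1$. In particular, $\mathbb E\|e_{\tau_1}\|^2\le D^2/\Lambda$. The recursion also gives $z_t\le(1-\alpha)(y_t-y_{t+1})+\alpha$, and so $\sum_{t<\tau_1}z_t\le1+\alpha\tau_1$.

Consider the reference experiment in which $Y_{t,i}=\zeta_{t,i}$. In it, $\tilde W_{\tau_1}$ has a law $\nu_0$ that does not depend on $w$. In both experiments, $\tilde W_{\tau_1}$ is the same function of the batches, the $\xi_t$ and the messages. The two joint laws of these variables differ only in the conditional means of the Gaussian messages. The chain rule and data processing give
$$
\mathrm{KL}\big(\mathrm{Law}(\tilde W_{\tau_1})\,\|\,\nu_0\big)\le4\kappa\sum_{t<\tau_1}z_t\le4\kappa+4\kappa\log\Lambda+1 .
$$

Now compare the law of $(\tilde W_{\tau_1},W_\tau)$ with $\nu_0(d\tilde w)P_*(\tilde w,dw')$. Given $\tilde W_{\tau_1}$, the law of $W_\tau$ is a mixture of the measures $P_*(W_{\tau_1},\cdot)$. By convexity of KL and Lemma 1, the conditional term in the chain rule is at most $4\beta\,\mathbb E\|e_{\tau_1}\|^2/(\eta\sigma^2)\le4$. Therefore
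$$
\mathrm{KL}\big(\mathrm{Law}(W_\tau)\,\|\,\nu_0P_*\big)\le4\kappa\log\Lambda+4\kappa+5\le13\kappa\log\Lambda .\qquad∎
$$

## B. Proof of Proposition 2

This appendix concerns a general kernel $P$ satisfying (1), and its notation is independent of DP-SGD. By averaging, the bound in (1) also holds for $\pi P^j$, for every probability measure $\pi$ and every $j\ge1$. Put
$$
L=\log(2T/\delta),\qquad Q=32B,\qquad J=\lceil cQ^4L\rceil,\qquad T_0=8Q^3J,\qquad S_q=\tfrac12(I+P^q),
$$
where $c$ is a large absolute constant.

Lemmas 2 and 3 split the chain according to its possible periods. Lemmas 4 and 5 show that, within one period, transition probabilities oscillate little in time. Lemma 6 turns this into a bound on the accumulated effect of perturbing each step.

### B.1. Required Lemmas for the Proof

**Lemma 2.** *For every finite measure $\pi\ge0$ and integer $\Delta\ge1$, there are $1\le q<Q$ and measures $\rho,\pi'\ge0$ such that*
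$$
\pi P^{Q\Delta}=\rho S_{q\Delta}+\pi',\qquad|\rho|=|\pi|/Q .
$$

*Proof.* Assume $|\pi|=1$. For $1\le j\le Q$, let $h_j$ be the $\nu$-density of the minimum of the measures $\pi P^{j\Delta}$ and $B\nu$. Then $0\le h_j\le B$, and (1) gives $\frac14\le\int h_j\,d\nu\le1$. Hence
$$
\int\Big(\sum_jh_j\Big)^2d\nu\ge\frac{Q^2}{16},\qquad\sum_j\int h_j^2\,d\nu\le QB=\frac{Q^2}{32}.
$$
So some $i<j$ satisfy $\int h_ih_j\,d\nu\ge1/32$, and therefore $\int\min\{h_i,h_j\}\,d\nu\ge1/Q$.

Choose a measure $\rho_0$ of mass $1/Q$ below both $\pi P^{i\Delta}$ and $\pi P^{j\Delta}$. Put $q=j-i$ and $\rho=\rho_0P^{(Q-j)\Delta}$. Both $\rho$ and $\rho P^{q\Delta}$ lie below $\pi P^{Q\Delta}$, and so does their average. ∎

**Lemma 3.** *For every $w$, there are measures $\pi_0,\dots,\pi_{Q-1}\ge0$ with $|\pi_0|\le e^{-J}$ and*
$$
P^{T_0}(w,\cdot)=\pi_0+\sum_{q=1}^{Q-1}\pi_qS_q^J .
$$

*Proof.* Start with the point mass at $w$ and multiply by $P^Q$ for $8Q^2J$ rounds. Each term has the form $\pi S$, where $S$ is a product of operators $S_q$. These commute with $P$, so Lemma 2 with $\Delta=1$ splits $\pi SP^Q$ as $\rho S_qS+\pi'S$.

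In each round, a fraction $1/Q$ of the mass of every term gains a factor. The number of factors, weighted by mass, is thus binomial with mean $8QJ$. By Chernoff's bound, the terms with fewer than $QJ$ factors have total mass at most $e^{-J}$. These form $\pi_0$. In each other term, some $S_q$ occurs at least $J$ times, and we absorb the remaining factors into the measure. ∎

We now let $P$ act on bounded complex measurable functions with the supremum norm. Let $\Omega$ be the set of roots of unity of order at most $4Q$. Put $d(\theta)=\mathrm{dist}(e^{i\theta},\Omega)$ and $\gamma=(4Q)^{-4}$.

**Lemma 4.** *If $d(\theta)>0$, then $e^{i\theta}-P$ is invertible and $\|(e^{i\theta}-P)^{-1}\|\le1/(\gamma d(\theta))$.*

*Proof.* Put $z=e^{i\theta}$. By Dirichlet's theorem, some $1\le q_0\le4Q$ satisfies $x:=\mathrm{dist}(q_0\theta/2\pi,\mathbb Z)\le1/(4Q)$. We also have $x\ge d(\theta)/2\pi>0$. Let $\Delta=q_0\lceil1/(4Qx)\rceil\le2/x$. The distance from $\Delta\theta/2\pi$ to $\mathbb Z$ lies in $[\frac1{4Q},\frac1{2Q}]$. Consequently,
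$$
\tfrac12|1+z^{q\Delta}|\le\cos\frac{\pi}{4Q}\le1-\frac1{8Q^2}\qquad(1\le q<Q).
$$

Let $\|u\|=1$ and $\epsilon=\|Pu-zu\|$. Then $\|P^ju-z^ju\|\le j\epsilon$ for all $j$. Applying Lemma 2 to the point mass at $w$ gives
$$
|u(w)|-Q\Delta\epsilon\le|P^{Q\Delta}u(w)|\le1-\frac1{8Q^3}+\Delta\epsilon .
$$
Taking the supremum over $w$ yields $\epsilon\ge1/(16Q^4\Delta)\ge\gamma d(\theta)$.

The spectrum of $P$ lies in the closed unit disc, and its boundary points are approximate eigenvalues. So $z$ is not in the spectrum, and the bound follows. ∎

**Lemma 5.** *Suppose $T\ge T_0$, $1\le q<Q$ and $qm\le T$. Let $g$ take values in $[0,1]$, and put $u_j=P^{qj}S_q^Jg+\delta$. Then, for every $w$,*
$$
\sum_{j=0}^{m-1}|\log u_{j+1}(w)-\log u_j(w)|=O(Q^4L^3).
$$

*Proof.* Let $\Gamma$ be the closed curve $z(\theta)=\big(1+\frac1T-\frac\gamma2d(\theta)\big)e^{i\theta}$, which has length $O(1)$.

We claim that on and outside $\Gamma$, the resolvent exists and has norm at most $2T$. Consider such a point $re^{i\theta}$. If $r\ge1+1/(2T)$, the claim follows from the Neumann series. Otherwise, $\gamma d(\theta)>1/T$ and $|r-1|\le\gamma d(\theta)/2$. Perturbing the resolvent of Lemma 4 then gives the bound $2/(\gamma d(\theta))\le2T$. Therefore
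$$
u_j(w)-\delta=\frac1{2\pi i}\oint_\Gamma z^{qj}\Big(\frac{1+z^q}2\Big)^J\big[(z-P)^{-1}g\big](w)\,dz .
$$
On $\Gamma$, we have $\frac12\le|z|^q\le2$, and both $|z|^{qJ}$ and $|z|^{qj}$ are at most $e$ for $j\le m$.

Call $\theta$ *near* if it is within $1/(8Q^2)$ of a multiple of $2\pi/q$. For all other $\theta$, the identity $|1+re^{i\psi}|^2=(1+r)^2-2r(1-\cos\psi)$ gives
$$
\Big|\frac{1+z^q}2\Big|^J\le e^{1-c'J/Q^4}
$$
for an absolute $c'>0$. By the choice of $J$, these $\theta$ contribute at most $\delta/(4T)$ to the integral.

Distinct points of $\Omega$ are at angular distance at least $\pi/(8Q^2)$. So for near $\theta$, the closest point of $\Omega$ is a $q$-th root of unity. We can thus write $z^q=e^\zeta$ with
$$
|\mathrm{Im}\,\zeta|\le2q\,d(\theta),\qquad\mathrm{Re}\,\zeta\le q\big(\tfrac1T-\tfrac\gamma2d(\theta)\big).
$$
Replace $z^{qj}$ by $e^{j\zeta}$ in the near part of the integral. This defines an entire function $A$ of the complex variable $j$. On the sector
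$$
|\mathrm{Im}\,j|\le\tfrac\gamma4\mathrm{Re}\,j,\qquad\mathrm{Re}\,j\le2T/q,
$$
we have $\mathrm{Re}(j\zeta)\le2$, and hence $|A(j)|=O(T)$.

For $1\le j_0\le m$, the sector contains the disc of radius $\gamma j_0/8$ about $j_0$. By Cauchy's estimates, a Taylor polynomial of degree $O(L)$ approximates $A$ within $\delta/(4T)$ on the window $[j_0,(1+\gamma/16)j_0]$. Take the real part of this polynomial, add $\delta$, and truncate to $[\delta,2]$. Since $u_j(w)\in[\delta,2]$, the resulting function $p$ satisfies
$$
|\log p(j)-\log u_j(w)|\le\frac1{2T}
$$
at all integers $j\le m$ in the window.

The function $p$ has $O(L)$ monotone pieces, and $\log p$ varies by at most $L$ on each. The interval $[1,m]$ is covered by $O(L/\gamma)$ windows. A step between two windows costs at most $L$, as does the step from $0$ to $1$. The approximation errors add up to at most $1$. The total is $O(L^3/\gamma)$. ∎

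**Lemma 6.** *Let $R$ be a kernel satisfying (1), let $m\le T$, and let $u_j=R^ju_0$ with $\delta\le u_0\le2$. Put*
$$
o_j(w)=\int|u_j(w')-u_{j+1}(w)|\,R(w,dw'),\qquad V_j=\int|\log u_{j+1}-\log u_j|\,d\nu .
$$
*Then, pointwise,*
$$
\sum_{j=0}^{m-1}R^{m-1-j}o_j\le O(BL)\Big(1+\sum_{j=0}^{m-1}V_j\Big)u_m .
$$

*Proof.* Let $\psi$ be an even convex function with $\psi''(x)=1/(|x|+\delta/T)$. Then $|\psi'|\le2L$ on $[-2,2]$. Put $\varphi(x,y)=\psi(x-y)-\psi(y)$. For $x,y\in(0,2]$,
$$
|\varphi(x,y)|\le2Lx,\qquad|y\,\partial_y\varphi(x,y)|\le8Lx .
$$
The first bound holds because $\varphi(0,y)=0$. For the second, note that $\partial_y\varphi=\psi'(y-x)-\psi'(y)$. Its modulus is always at most $4L$, and it is at most $2x/y$ when $x<y/2$. The convex functions $\Phi_j(x)=\int\varphi(x,u_j)\,d\nu$ therefore satisfy, for $x\in(0,2]$,
$$
|\Phi_j(x)|\le2Lx,\qquad|\Phi_{j+1}(x)-\Phi_j(x)|\le8LV_j\,x .\tag{2}
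$$

We claim that
$$
o_j\le\frac\delta T+160B\big(R[\Phi_j(u_j)]-\Phi_j(u_{j+1})\big).\tag{3}
$$
Fix $w$. Let $X=u_j(W')$ with $W'\sim R(w,\cdot)$, and put $x=\mathbb EX=u_{j+1}(w)$ and $o=\mathbb E|X-x|=o_j(w)$. If $o\le\delta/T$, then (3) follows from Jensen's inequality.

Suppose $o>\delta/T$. Markov's inequality gives $\Pr(|X-x|\le8o)\ge7/8$. By (1), the set $\{|u_j-x|\le8o\}$ has $\nu$-measure at least $1/(8B)$. Hence $\Phi_j''\ge1/(80Bo)$ on $[x-o,x+o]$. Let $\chi$ be the convex function with $\chi(t)=t^2/2$ for $0\le t\le o$ and $\chi(t)=ot-o^2/2$ for $t>o$. Then
$$
\mathbb E\Phi_j(X)-\Phi_j(x)\ge\frac{\mathbb E\chi(|X-x|)}{80Bo}\ge\frac{\chi(o)}{80Bo}=\frac o{160B},
$$
which proves (3).

Use (2) to replace $\Phi_j(u_{j+1})$ by $\Phi_{j+1}(u_{j+1})$ in (3). Then apply $R^{m-1-j}$ and sum over $j$. The potential terms telescope, and $R^{m-1-j}u_{j+1}=u_m$. We obtain
$$
\sum_jR^{m-1-j}o_j\le\delta+160B\Big(R^m[\Phi_0(u_0)]-\Phi_m(u_m)+8Lu_m\sum_jV_j\Big).
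$$
By (2), the two potential terms add up to at most $4Lu_m$. Finally, $\delta\le u_m$. ∎

### B.2. Proof of Proposition 2

For a polynomial $U$ in $P$, let $\partial U$ be its derivative at $s=0$ when $P$ is replaced by $P+sE$. If $U$ has nonnegative coefficients, the product rule gives
$$
(\partial U)\mathbf 1=0,\qquad|\partial U|\le\deg(U)\,U .\tag{4}
$$
Put $p=P^Tf(w)$. Since $T_0=O(B^7L)$, the case $T\le T_0$ follows from (4).

Let $T=T_0+T'$ with $T'>0$. By (4) and Lemma 3,
$$
|\partial(P^T)f(w)|\le T_0\,p+Te^{-J}+\sum_{q=1}^{Q-1}\big|\pi_qS_q^J\,\partial(P^{T'})f\big| ,
$$
and $Te^{-J}\le\delta$. Put $p_q=\pi_qS_q^JP^{T'}f$. Then $\sum_qp_q\le p$ and $\sum_q|\pi_q|\le1$.

Fix $q$. Write $T'=qm+r$ with $0\le r<q$, and put $R=P^q$ and $U=S_q^J$. Differentiating the polynomial identity $UP^{T'}=R^m\,UP^r$ gives
$$
U\,\partial(P^{T'})=\partial(R^m)\,UP^r+R^m\,\partial(UP^r)-(\partial U)\,P^{T'} .
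$$
Apply $\pi_q$ on the left and $f$ on the right. By (4), the last two terms contribute at most $3QJ\,p_q$.

For the first term, put $u_j=R^jUP^rf+\delta$. The operator $\partial R$ annihilates constants and satisfies $|\partial R|\le qR$, so $|(\partial R)u_j|\le q\,o_j$. Lemma 6, together with Lemma 5 for $g=P^rf$, now gives
$$
\big|\partial(R^m)\,UP^rf\big|=\Big|\sum_{j=0}^{m-1}R^{m-1-j}(\partial R)u_j\Big|\le O(Q\cdot BL\cdot Q^4L^3)\,u_m .
$$
We have $\pi_qu_m=p_q+\delta|\pi_q|$. Summing over $q$ yields $|\partial(P^T)f(w)|\le O(B^7L^4)(p+\delta)$. ∎

## C. Proof of Proposition 3

### C.1. Required Lemma for the Proof

**Lemma 7 (Azagra, Le Gruyer & Mudarra, 2018).** *Let $X\subset\mathbb R^d$, $f:X\to\mathbb R$ and $g:X\to\mathbb R^d$. Suppose that*
$$
f(w)\ge f(w')+\langle g(w'),w-w'\rangle+\frac{\|g(w)-g(w')\|^2}{2M}\qquad\text{for all }w,w'\in X .
$$
*Then there is a convex, $M$-smooth function on $\mathbb R^d$ whose values and gradients on $X$ are $f$ and $g$.*

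### C.2. Proof of Proposition 3

Put $c_0=1/200$, so that $\mu=c_0/N$. Let $\Pi_l$ be the coordinate projection onto $I_l$, and let $H_l=\mu I+c_0\Pi_l$. Suppose for now that $f_l$ is a 1-Lipschitz function of the coordinates in $I_l$, with $|f_l|\le1/12$.

**A loss with a prescribed normalizing factor.** For $s=\pm1$ and $x\in[-2,2]^N$, define
$$
p(x)=-se_l+(H_l+\mu I)x,\qquad\lambda(x)=\tfrac13+sf_l(x),\qquad y(x)=\sqrt{\lambda(x)^{-2}-\|p(x)\|^2}.
$$
We have $\|p\|\le1+8c_0\le2$ and $2.4\le1/\lambda\le4$, so $y\ge1$. For $\Delta=x-x'$, it follows that
$$
|y(x)-y(x')|=O\big(\|\Pi_l\Delta\|+\|(H_l+\mu I)\Delta\|\big)=O\big(\sqrt{\Delta^\top H_l\Delta}\big).
$$
Also $\|H_l\Delta\|^2\le\Delta^\top H_l\Delta$. So Lemma 7 applies on $K$, with an absolute constant $M$, to the values $-sx_l+\frac12x^\top H_lx$ and the gradients $(-se_l+H_lx,\ y(x))$.

Add $\frac\mu2\|w\|^2$ to the extension, and call the result $\ell_{l,s}$. This loss is $\mu$-strongly convex and $\beta$-smooth on $\mathbb R^{N+1}$, with $\beta=M+1$. On $K$, its gradient is $(p,y)$, which has norm $1/\lambda\in(1,4]$. Its clipped gradient is therefore $\lambda\cdot(p,y)$. Summed over $s=\pm1$, the first $N$ coordinates of the clipped gradients equal
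$$
-2f_l(x)e_l+\tfrac23(H_l+\mu I)x .
$$

**The datasets.** Take $r=\lfloor(n-1)/(2N)\rfloor\ge n/(4N)$ copies of each $\ell_{l,s}$. Let the differing record be $\mp x_1/2+\frac\mu2\|w\|^2$, and let all remaining records be $\frac\mu2\|w\|^2$. These last two kinds have gradients of norm less than one on $K$, so they are not clipped.

The first $N$ coordinates of the average clipped gradient are
$$
-\frac{2r}n\sum_lf_l(x)e_l+Ax\mp\frac{e_1}{2n},\qquad A=\frac{2r}{3n}\sum_l(H_l+\mu I)+\frac{n-2Nr}n\,\mu I .
$$
The matrix $A$ is diagonal and does not depend on the $f_l$. Each coordinate lies in at most four of the sets $I_l$, so $0\le A_{ll}\le3\mu$.

Now choose
$$
f_l(x)=\frac n{2r}\big(\mu F_l(x)+A_{ll}x_l\big).
$$
This function depends only on the coordinates in $I_l$. Since $n/(2r)\le2N$, it is $8c_0$-Lipschitz and bounded by $14c_0\le1/12$, as required. With this choice, the average above equals $-\mu F(x)\mp e_1/(2n)$. ∎
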